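\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mF}{\mathbf{F}}
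\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\mGam}{\boldsymbol{\Gamma}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{When Two Probed Players Reveal a Network Game With Unknown Linear Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active probing can reveal the interaction matrix of a repeated linear-quadratic network game whose players are known to best respond. This paper treats players whose way of learning is unknown. All $N$ actions are observed, and each player follows its own linear time-invariant rule, of arbitrary order, that has integral action and reacts in the next round. We assume that every equilibrium action responds to the probes. For every choice of rules and almost all step sizes, we prove that the response to probing determines the interaction matrix if and only if there is no \emph{bottleneck}: no unprobed player with at most one in-neighbor, and no larger group of unprobed players influenced through a block of rank at most one. One probed player is therefore never enough. Two are enough for a bottleneck-free network of any size, and $N$ noiseless rounds of two pulse responses then give the signed graph. In contrast, recovering a generic dense matrix under \emph{all} rules and step sizes requires probing a strict majority. Finally, for stable play under exogenous shocks with bounded second moments and arbitrary correlation, one trajectory with decaying random probes yields a consistent estimate of every recoverable matrix, and eventually its exact support, provided that the probing energy diverges. Under Gaussian measurement errors this energy condition is necessary, and the rate is optimal up to logarithms.
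\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} response of a population to a policy depends on who influences whom. In a linear-quadratic network game this information is a single interaction matrix, which governs the equilibrium, the key players and the best targets for subsidies \cite{ballester,galeotti}. The matrix is seldom known and has to be inferred from behavior \cite{leng}.

Xin, Zhang, Lei, Zhao and Hong \cite{xin} proposed to infer it by giving vanishing incentives to some of the players and watching the repeated play. Under stability and controllability assumptions they obtain exact recovery without noise, and consistent sparse recovery with noise. Their method relies on knowing that every player is an exact myopic best responder, which turns recovery into a linear regression.

An observer who does not know the payoffs is unlikely to know how the players learn. Some may adjust slowly, some may extrapolate, and some may remember many rounds. This causes a confounding that more data cannot remove. When a player moves and a neighbor follows, her later reaction to that neighbor can look exactly like her memory of her own move. Can the game be separated from the learning rules, and how many players must be probed to do so?

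Earlier work approaches this question from two sides. In network identification, van Waarde, Tesi and Camlibel \cite{vanwaarde} characterize identifiability of static couplings between heterogeneous nodes whose dynamics are known. If every edge may carry arbitrary unknown dynamics, recovery of an unknown topology generally needs on the order of $N$ excitations \cite{goncalves,weerts}. Sparsity can reduce the number of experiments to about twice the largest in-degree \cite{hayden}. Even for a known topology, the conditions ask for as many disjoint paths as a node has neighbors \cite{hendrickx}. A single excitation can suffice when the couplings are symmetric and the dynamics have a prescribed polynomial structure \cite{kivits}. In game theory, Zhang, Lin, Chen and Sandholm \cite{zhang} and Yorulmaz and Ba\c{s}ar \cite{yorulmaz} learn finite games from agents that run unknown contextual no-regret algorithms. They do not need linear rules, but their principal can pay and signal every agent. We know of no earlier characterization that allows an arbitrary directed network, unknown rules of unbounded order, and a number of probed players independent of the size and degrees of the network.

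Our approach is to steer around one player at a time. Suppose that the probes can move everyone else to a chosen profile while player $i$ stays still. She then has nothing to remember, and her first reaction measures the influence of the others whatever her rule may be. Roughly, one probe cancels all influence on her and a second does the steering. The main task is to decide for which networks this is possible.

The contributions are as follows. They concern linear time-invariant rules with integral action and a one-round reaction time, and they assume that every equilibrium action responds to the probes. First, we show that for every profile of rules and almost all step sizes, the response to probing determines the matrix exactly when the network has no bottleneck (Theorem~\ref{thm:main}). The condition involves neither the rules nor any genericity of the weights. With two probed players, the rows are obtained up to positive factors from $N$ rounds of two pulse responses (Theorem~\ref{thm:finite}). Second, we treat prescribed step sizes, including exact best response, by a graph condition for generic weights (Theorem~\ref{thm:graph}). We also show that a generic dense matrix is recoverable under all rules and step sizes exactly when a strict majority is probed (Theorem~\ref{thm:majority}). Third, for stable play with exogenous shocks, we give an estimator that uses one trajectory, decaying probes and no knowledge of the rules (Theorem~\ref{thm:noise}). Its dependence on the probing energy is optimal up to logarithms (Theorem~\ref{thm:lower}), and it extends locally to smooth nonlinear games and rules without payoff shocks (Corollary~\ref{cor:nonlinear}).

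Section~II introduces the model. Section~III treats noiseless recovery, and Section~IV treats perturbed play. Section~V gives examples, and the longer proofs are in the appendices.

\section{Problem Formulation}

Let $V=\{1,\dots,N\}$ with $N\ge3$. Player $i$ chooses $x_i\in\R$ and receives
\[
J_i(\vx)=\alpha_ix_i-\tfrac12x_i^2+\sum_{j\ne i}g_{ij}x_ix_j .
\]
The matrix $\mG=[g_{ij}]$ has zero diagonal. We take $\mI-\mG$ to be invertible, so that the Nash equilibrium is $\vx^*=(\mI-\mG)^{-1}\valpha$. If $g_{ij}\neq0$, there is an edge $j\to i$, and $j$ is an \emph{in-neighbor} of $i$.

A known set $P$ of $m\ge1$ players is probed, and $U=V\setminus P$. In round $t$ the term $b_pu_p(t)x_p$ is added to the payoff of each $p\in P$, where the sensitivity $b_p>0$ is unknown. Let $\mB\in\R^{N\times m}$ have columns $b_p\ve_p$, where $\ve_p$ is a coordinate vector. The vector of marginal payoffs is
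\begin{equation}\label{eq:pi}
\vpi_t=\valpha+(\mG-\mI)\vx_t+\mB\vu_t .
\end{equation}

Each player acts on the history of her own marginal payoffs:
\begin{equation}\label{eq:rule}
x_i(t+1)=x_i(0)+\gamma_i\sum_{s=0}^tk_i(t-s)\,\pi_i(s).
\end{equation}
Here $\gamma_i>0$ is her \emph{step size}, and $\sum_tk_i(t)z^t=1/\varphi_i(z)$. Her \emph{rule} $\varphi_i$ is any real rational function with
\[
\varphi_i(0)=1,\qquad\varphi_i(1)=0 .
\]
The first condition says that she begins to react in the next round. The second is integral action, which ties steady states to Nash equilibria. Neither $\gamma_i$, nor $\varphi_i$, nor a bound on its order is known. This description of learning rules as linear filters is standard \cite{shamma,lessard}.

\begin{example}
Gradient play has $\varphi_i=1-z$. Taking also $\gamma_i=1$ gives the best-response model of \cite{xin}. Momentum has $\varphi_i=(1-z)(1-\beta z)$, and optimistic gradient play has $\varphi_i=(1-z)/(1-z/2)$. Best response to a weighted average of past rounds, with rational weight series $h(z)=h_1z+h_2z^2+\cdots$, $h_1>0$ and $h(1)=1$, has $\gamma_i=h_1$ and $\varphi_i=h_1z(1-h)/h$. Different players may use different rules.
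\end{example}

Put $\mGam=\diag(\gamma_i)$, $\mPhi=\diag(\varphi_i)$ and $\mD_t=\diag(k_i(t))$. We call $(\mG,\mB,\mGam,\mPhi)$ a \emph{model}. The difference $\vy_t$ between probed and unprobed play satisfies $\vy_0=0$ and
\begin{equation}\label{eq:y}
\vy_{t+1}=\mGam\sum_{s=0}^t\mD_{t-s}\bigl[(\mG-\mI)\vy_s+\mB\vu_s\bigr].
\end{equation}
Hence $\vy_{t+1}=\sum_{s\le t}\mM_{t-s}\vu_s$, where the \emph{response} $\mX$ is
\begin{equation}\label{eq:X}
\begin{aligned}
\mX(z)&=\sum_{t\ge0}\mM_tz^t=\mQ(z)^{-1}\mGam\mB,\\
\mQ(z)&=\mPhi(z)+z\mGam(\mI-\mG).
\end{aligned}
\end{equation}
Each column of $\mX$ records the play after a unit pulse to one probed player. Note that $\mX(0)=\mGam\mB$ and $\mX(1)=(\mI-\mG)^{-1}\mB$. If play starts at equilibrium, every probing experiment is determined by $\mX$ and $\vx^*$, and $\vx^*$ does not restrict $\mG$ because $\valpha$ is unknown.

\begin{definition}\label{def:rec}
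In a given model, $\mG$ is \emph{recoverable} if every model with the same $P$ and the same response has the same interaction matrix.
\end{definition}

We write $\mA_{S,T}$ for a submatrix and $-i$ for $V\setminus\{i\}$. A property is \emph{generic} in some parameters if it holds outside the zero set of a nonzero polynomial in them. It then holds on an open dense set of full measure. Competing models in Definition~\ref{def:rec} are never required to be generic.

\section{Recoverability and Exact Recovery}

\subsection{Recoverability Conditions}

\begin{assumption}\label{ass:resp}
No row of $(\mI-\mG)^{-1}\mB$ is zero.
\end{assumption}

In words, each player's equilibrium action responds to some constant probe. If every player can be reached from $P$, this holds for generic weights, and for all nonnegative weights with spectral radius $\rho(\mG)<1$.

\begin{definition}
A set $S\subseteq U$ is a \emph{bottleneck} if it is a single player with at most one in-neighbor, or if $|S|\ge2$ and $\rank\mG_{S,V\setminus S}\le1$.
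\end{definition}

\begin{theorem}\label{thm:main}
Let $(\mG,\mB)$ satisfy Assumption~\ref{ass:resp}, and let $\mPhi$ be any profile of rules.
\begin{enumerate}
\item[(a)] If there is a bottleneck, then $\mG$ is not recoverable for any step sizes.
\item[(b)] If there is no bottleneck, then $\mG$ is recoverable for generic step sizes. The response then also determines $\mB$, $\mGam$ and $\mPhi$.
\end{enumerate}
\end{theorem}

If $m=1$, then $U$ is a bottleneck, so one probed player is never enough. On the other hand, suppose that $N\ge4$ and
\begin{equation}\label{eq:cut}
\rank\mG_{S,V\setminus S}\ge2\quad\text{whenever }2\le|S|\le N-2 .
\end{equation}
Then no choice of two probed players leaves a bottleneck. Indeed, if $j$ had no in-neighbor other than $l$, the set $\{j,l\}$ would violate \eqref{eq:cut}. Rank conditions on such blocks also govern the recovery of a matrix from its principal minors \cite{loewy}.

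Let $X_i(z)$ be row $i$ of $\mX(z)$. It is nonzero by Assumption~\ref{ass:resp}. Define $w_{ij}=\gamma_ig_{ij}$, and define $a_i$ by $\varphi_i(z)+\gamma_iz=1-za_i(z)$. Row $i$ of \eqref{eq:X} reads
\begin{equation}\label{eq:row}
\frac{X_i(z)-X_i(0)}{z}=a_i(z)X_i(z)+\sum_{j\ne i}w_{ij}X_j(z).
\end{equation}
The pairs $(\gamma_i,\varphi_i)$ correspond bijectively to the real rational $a_i$ that are regular at $0$ and $1$ and have $a_i(1)<1$, with $\gamma_i=1-a_i(1)$. Together with $\mX(0)$, the equations \eqref{eq:row} determine $\mX$ recursively.

The next lemma makes the confounding precise. With $\delta$ restricted to zero, its condition becomes the constant-kernel condition of \cite{vanwaarde} for known node dynamics.

\begin{lemma}\label{lem:echo}
Under Assumption~\ref{ass:resp}, $\mG$ is recoverable if and only if, for every $i$, the relation
\begin{equation}\label{eq:echo}
\sum_{j\ne i}c_jX_j(z)=\delta(z)X_i(z),
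\end{equation}
with real constants $c_j$ and a real formal power series $\delta$, forces $\vc=0$. In that case the response determines the whole model.
\end{lemma}

\begin{proof}
Suppose that the condition holds and that two models have the same response. Subtracting their equations \eqref{eq:row} shows that they have the same $w_{ij}$. Since $X_i\ne0$, they have the same $a_i$. Hence they have the same $\mGam$, $\mPhi$, $\mG$ and $\mB=\mGam^{-1}\mX(0)$.

Conversely, let \eqref{eq:echo} hold with $\vc\ne0$. Since $X_i(1)\neq0$, the series $\delta$ is a rational function regular at $1$. Make the replacement
\begin{equation}\label{eq:pert}
w_{ij}'=w_{ij}+\varepsilon c_j,\qquad a_i'=a_i-\varepsilon\delta,
\end{equation}
keeping $\mGam\mB$ and the other rows fixed. For small $\varepsilon\ne0$ this is a model with $\gamma_i'=\gamma_i+\varepsilon\delta(1)$. It has the same response, since $\mX$ still satisfies \eqref{eq:row}.

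Suppose that it also had the same interaction matrix. Then $c_j=\delta(1)g_{ij}$ for all $j\ne i$, and $\delta(1)\ne0$. Evaluating \eqref{eq:echo} at $1$ shows that row $i$ of $(\mI-\mG)\mX(1)=\mB$ vanishes, so $X_i(0)=0$. Now \eqref{eq:row} gives $X_i=z\bigl(a_i+\gamma_i\delta/\delta(1)\bigr)X_i$. This is impossible for a nonzero power series $X_i$.
\end{proof}

We record a restatement for later use. With $c_i=0$, relation \eqref{eq:echo} says that $\vp^\top=(\vc-\delta\ve_i)^\top\mQ^{-1}$ annihilates $\mGam\mB$. Thus $\vp(z)$ is a vector of power series with
\begin{equation}\label{eq:dual}
\vp_P=0,\qquad\vp(z)^\top\mQ(z)=\vc^\top-\delta(z)\ve_i^\top .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $S$ be a bottleneck. Because $S\subseteq U$, equation \eqref{eq:X} gives
\[
\mQ_{S,S}\,\mX_S=z\,\mGam_{S,S}\,\mG_{S,V\setminus S}\,\mX_{V\setminus S},
\]
where $\mX_S$ collects the rows in $S$, and $\mQ_{S,S}(0)=\mI$. If $|S|\ge2$, then $\mX_S$ has rank at most one over $\R(z)$. If $|S|=1$, its row is a rational multiple of another row of $\mX$. In both cases $X_j=\delta X_i$ for some $i\ne j$ and some nonzero rational $\delta$. After exchanging $i$ and $j$ if necessary, $\delta$ is regular at $0$, and Lemma~\ref{lem:echo} applies.
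\end{proof}

\begin{remark}
Definition~\ref{def:rec} bounds neither the order of a competing model nor its unexcited modes. The competitor is nevertheless stable in the following natural case. Call a rational matrix \emph{stable} if it has no pole in $|z|\le1$. Suppose that only one outside player $i$ influences $S$, as when $m=1$, and that $\mQ^{-1}$ and $(\mQ_{S,S})^{-1}$ are stable. Then $X_j=\delta X_i$ with stable $\delta$ for each $j\in S$. So \eqref{eq:pert} adds a stable term of size $O(\varepsilon)$ to $\mQ$, and $\mQ^{-1}$ stays stable for small $\varepsilon$.
\end{remark}

\subsection{Probing Design and Finite-Step Recovery}

We say that player $i$ can be \emph{bypassed} in $\nu$ rounds if, for every $\vv\in\R^N$ with $v_i=0$, there are probes $\vu_0,\dots,\vu_{\nu-1}$ such that
\begin{equation}\label{eq:bypass}
y_i(1)=\dots=y_i(\nu-1)=0,\qquad\vy_\nu=\vv .
\end{equation}
Since $k_i(0)=1$, it follows by induction that entry $i$ of the bracket in \eqref{eq:y} then vanishes for all $s<\nu$. Taking $\vv=\ve_j$ and $\vu_\nu=0$, we obtain
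\begin{equation}\label{eq:read}
y_i(\nu+1)=\gamma_ig_{ij}.
\end{equation}
The rule $\varphi_i$ does not appear. Moreover, \eqref{eq:bypass} is a linear system in the probes with coefficients from $\mM_0,\dots,\mM_{\nu-1}$. The experiment can therefore be computed from the recorded pulse responses and need not be run.

From now on, $\nu=N-m+1$. We need two lemmas on the condition
\begin{equation}\label{eq:rank}
\rank(\lambda\mI-\mA)_{U,-i}=|U|\quad\text{for all }\lambda\in\mathbb{C}.
\end{equation}
The first is a case of the classical theory of the strongly reachable subspace \cite{trentelman}, and we include its short proof.

\begin{lemma}\label{lem:reach}
Let $\vy_{t+1}=\mA\vy_t+\mC\vu_t$ with $\vy_0=0$, where the range of $\mC$ is $\R^P=\operatorname{span}\{\ve_p:p\in P\}$. If \eqref{eq:rank} holds, then \eqref{eq:bypass} is solvable for every $\vv\in\R^N$.
\end{lemma}

\begin{proof}
Let $\mathcal S_t$ be the space of values $\vy_t$ attainable with $y_i(s)=0$ for all $s<t$. Then $\mathcal S_1=\R^P$ and
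\[
\mathcal S_{t+1}=\R^P+\mA(\mathcal S_t\cap\ve_i^\perp).
\]
These spaces increase, and they are constant once two consecutive ones agree. As $\dim\mathcal S_1=m$, we have $\mathcal S_\nu=\mathcal S_{\nu+1}$.

If $\mathcal S_\nu$ contains a vector $\vs$ with $s_i=1$, put $\mA'=\mA(\mI-\vs\ve_i^\top)$. Otherwise put $\mA'=\mA$. In both cases $\mathcal S_\nu$ is $\mA'$-invariant. If $\mathcal S_\nu\ne\R^N$, some complex left eigenvector $\vp$ of $\mA'$ annihilates it, and so $\vp_P=0$. Since $\mA'$ and $\mA$ differ only in column $i$, this contradicts \eqref{eq:rank}.
\end{proof}

Condition \eqref{eq:rank} says that a nonsquare system has no zeros. This is known to hold when all system parameters are generic \cite{anderson}. Here $\mG$ is fixed and only the $N$ step sizes vary. The second lemma shows that they suffice when there is no bottleneck.

\begin{lemma}\label{lem:generic}
Let $\mG$ have no bottleneck, let $\mF$ be $\mG$ or $\mG-\mI$, and suppose that $\mF_{U,-i}$ has full row rank. Then $\mA=\mGam\mF$ satisfies \eqref{eq:rank} for generic $\mGam$.
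\end{lemma}

\begin{proof}
The case $\lambda=0$ is the hypothesis. Suppose that the rank drops at some $\lambda\ne0$. Multiplying a left null vector by $\mGam$, we obtain $\vp\in\mathbb C^N$ with nonempty support $S\subseteq U$ such that
\begin{equation}\label{eq:null}
\lambda p_j/\gamma_j=(\vp^\top\mF)_j\qquad(j\ne i).
\end{equation}
Put $S'=S\setminus\{i\}$ and $T=V\setminus(S\cup\{i\})$. The equations with $j\in T$ say that $\vp_S$ lies in the left kernel $\mathcal K_S$ of $\mG_{S,T}$. We claim that
\[
\dim\mathcal K_S\le|S'|-1 .
\]
The case $S=\{i\}$ cannot occur, since row $i$ of $\mG$ would vanish and $S$ would be a bottleneck. If $i\in S$ and $|S|\ge2$, then $\mG_{S,T}$ has rank at least two and $|S'|=|S|-1$. If $i\notin S$, then $S'=S$, and $\mG_{S,T}\ne0$ because otherwise only player $i$ would influence $S$ from outside. This proves the claim.

Normalize a fixed coordinate of $\vp_S$ to be $1$. Then $(\vp_S,\lambda)$ ranges over an affine space of dimension at most $|S'|-1$. By \eqref{eq:null},
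\[
\frac1{\gamma_j}=\frac{(\vp^\top\mF)_j}{\lambda p_j}\qquad(j\in S').
\]
The right-hand sides are $|S'|$ rational functions of fewer than $|S'|$ variables, so they are algebraically dependent. Hence $(1/\gamma_j)_{j\in S'}$ is a zero of a nonzero polynomial that depends only on $\mF$, $i$ and $S$. Clear denominators and multiply these polynomials over the finitely many possible $S$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass:resp} hold, let $\mG$ have no bottleneck, and let $\mPhi$ be any profile of rules. For generic step sizes, every player can be bypassed in $\nu=N-m+1$ rounds. Consequently, \eqref{eq:bypass} and \eqref{eq:read} give $\mGam\mG$ exactly from $\mM_0,\dots,\mM_\nu$.

For $m=2$ these data are the first $N$ rounds of two pulse responses. The first $N-1$ rounds never determine $\mGam\mG$.
\end{theorem}

The matrix $\mGam\mG$ contains the graph, the signs, and the relative weights within each row. The factors $\gamma_i$ then follow from the equilibrium shift $\mX(1)$, since \eqref{eq:row} at $z=1$ reads
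\begin{equation}\label{eq:scale}
\gamma_iX_i(1)=X_i(0)+\sum_{j\ne i}w_{ij}X_j(1).
\end{equation}

\begin{proof}
Fix $i$. The proof expresses bypassing as a polynomial rank condition and verifies it in a limit where memory disappears.

\textit{Step 1: a rank condition.} Every player can be reached from $P$, since the unreachable players would form a bottleneck. Let $r\le N-m$ be the length of a shortest path from $P$ to $i$. Induction in \eqref{eq:y} shows that each $y_j(t)$ vanishes while $t$ is at most the distance from $P$ to $j$. In particular, $y_i(t)=0$ for $t\le r$. It therefore suffices to show that the linear map
\[
\mathcal L:(\vu_0,\dots,\vu_{\nu-1})\mapsto\bigl((y_i(t))_{r<t<\nu},\ \vy_\nu\bigr)
\]
is onto $\R^{\nu-1-r}\times\R^N$. Its entries are polynomials in the step sizes. If it is onto for one choice of $\mGam$, then a maximal minor is a nonzero polynomial, and it is onto for generic $\mGam$.

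\textit{Step 2: a memoryless system.} The matrix $(\mG-\mI)_{U,-i}$ has full row rank. Indeed, if $\vp_P=0$ and $\vp^\top(\mI-\mG)=\kappa\ve_i^\top$, then $\kappa\ve_i^\top(\mI-\mG)^{-1}\mB=\vp^\top\mB=0$. So $\kappa=0$ by Assumption~\ref{ass:resp}, and $\vp=0$.

Row $i$ of $(\mGam\mG)^r\mGam\mB$ is a sum over shortest paths from $P$ to $i$. Distinct shortest paths have distinct vertex sets and so contribute distinct monomials in the $\gamma_j$. This row is therefore generically nonzero. By Lemma~\ref{lem:generic}, we can fix a positive diagonal $\mGam^0$ for which it is nonzero and $\mA=\mGam^0(\mG-\mI)$ satisfies \eqref{eq:rank}. Consider
\begin{equation}\label{eq:limit}
\vy_{t+1}=\mA\vy_t+\mGam^0\mB\vu_t,\qquad\vy_0=0 .
\end{equation}
The row $\ve_i^\top\mA^t\mGam^0\mB$ is zero for $t<r$ and nonzero for $t=r$. Hence the first component of the map $\mathcal L$ of \eqref{eq:limit} is block triangular and onto. On its kernel, the second component is onto by Lemma~\ref{lem:reach}. Thus $\mathcal L$ is onto for \eqref{eq:limit}.

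\textit{Step 3: arbitrary rules.} In \eqref{eq:y}, put $\mGam=\theta\mGam^0$, $\vy_t=\theta^t\bar\vy_t$ and $\vu_t=\theta^t\bar\vu_t$. Then
\[
\bar\vy_{t+1}=\mGam^0\sum_{s=0}^t\theta^{s-t}\mD_{t-s}\bigl[(\mG-\mI)\bar\vy_s+\mB\bar\vu_s\bigr].
\]
The change of variables preserves the rank of $\mathcal L$. Since $\mD_0=\mI$, this recursion tends to \eqref{eq:limit} as $\theta\to\infty$. Surjectivity is an open condition, so $\mathcal L$ is onto for large $\theta$. By Step 1 it is onto for generic step sizes, including almost all small ones. Doing this for each $i$ proves the first assertion.

\textit{Step 4: the number of rounds.} Let $m=2$ and $i\in P$. Modulo $z^{N-2}$, relation \eqref{eq:echo} consists of $2(N-2)$ linear equations in $(N-1)+(N-2)$ unknowns. It has a nonzero solution with polynomial $\delta$, and $\vc\ne0$ because $X_i(0)\ne0$. The replacement \eqref{eq:pert} changes $\mGam\mG$ but preserves \eqref{eq:row} modulo $z^{N-2}$. It therefore preserves $\mM_0,\dots,\mM_{N-2}$.
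\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Relation \eqref{eq:echo} implies that
\[
\sum_{j\ne i}c_jy_j(\nu)=\sum_{t\le\nu}\delta_{\nu-t}\,y_i(t)
\]
for all probes, where $\delta_t$ are the coefficients of $\delta$. If $i$ can be bypassed, the probes in \eqref{eq:bypass} with $\vv=\ve_j$ give $c_j=0$. Now apply Theorem~\ref{thm:finite} and Lemma~\ref{lem:echo}.
\end{proof}

\begin{remark}
Bypassing does not need time invariance. Replace $k_i(t-s)$ by arbitrary coefficients $k_i(t,s)$ with a common schedule $k_i(t,t)=\eta_t>0$. This covers online gradient play with steps $\gamma_i/\sqrt{t+1}$. The limit in Step 3 becomes \eqref{eq:limit} with its right-hand side multiplied by $\eta_t$. Dividing $\bar\vy_t$ and $\bar\vu_t$ by $\prod_{s<t}\eta_s$ removes this factor. So every player can still be bypassed for generic $\mGam$, and \eqref{eq:read} yields $\eta_\nu\mGam\mG$. A separate run is then needed for each pulse time.
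\end{remark}

\subsection{Prescribed and Adversarial Step Sizes}

Identical players, such as the best responders of \cite{xin}, may fall in the exceptional set of Theorem~\ref{thm:main}(b). For gradient play this set can be described exactly. The observer still does not know which rules are in use.

\begin{proposition}\label{prop:grad}
Let Assumption~\ref{ass:resp} hold, and let $\varphi_j=1-z$ for all $j$. Then $\mG$ is recoverable if and only if $\mA=\mI+\mGam(\mG-\mI)$ satisfies \eqref{eq:rank} for every $i$.
\end{proposition}

\begin{proof}
Here $\vy_{t+1}=\mA\vy_t+\mGam\mB\vu_t$. If \eqref{eq:rank} holds for all $i$, every player can be bypassed by Lemma~\ref{lem:reach}, so $\mG$ is recoverable.

Otherwise, $\vp^\top(\lambda\mI-\mA)=\kappa\ve_i^\top$ for some complex $\vp\ne0$ with $\vp_P=0$. Multiplying $(\mI-z\mA)\mX=\mGam\mB$ by $\vp^\top$ gives
\[
\sum_{j\ne i}p_jX_j=-\Bigl(p_i+\frac{\kappa z}{1-\lambda z}\Bigr)X_i .
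\]
Since $X_i\ne0$, some $p_j$ with $j\ne i$ is nonzero. The real or the imaginary part of this identity violates the condition of Lemma~\ref{lem:echo}.
\end{proof}

For general rules with prescribed step sizes, genericity can be moved to the weights. Fix a directed graph without loops, unknown to the observer, and consider two conditions.
\begin{enumerate}
\item[(C1)] Every unprobed player is the endpoint of two directed paths from $P$ that share only this endpoint.
\item[(C2)] For every nonempty $S\subseteq U$, at least $|S|+1$ players, inside or outside $S$, are in-neighbors of a member of $S$.
\end{enumerate}

\begin{theorem}\label{thm:graph}
\begin{enumerate}
\item[(a)] Under (C1), generic weights satisfy Assumption~\ref{ass:resp} and have no bottleneck. If (C1) fails, all weights have a bottleneck.
\item[(b)] Under (C1) and (C2), for every fixed $(\mB,\mGam,\mPhi)$ and generic weights, every player can be bypassed in $\nu$ rounds and $\mG$ is recoverable.
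\item[(c)] If (C2) fails and all players best respond, then no weights satisfying Assumption~\ref{ass:resp} are recoverable.
\end{enumerate}
\end{theorem}

The complete graph satisfies both conditions when $m=2$. So for any fixed rules and step sizes, almost every interaction matrix is recoverable from any two players. The answer changes if the rules and step sizes may be chosen after $\mG$, as they would be by players who cooperate to hide the network.

\begin{theorem}\label{thm:majority}
In this theorem, genericity refers to all off-diagonal entries.
\begin{enumerate}
\item[(a)] If $m>N/2$, then a generic $\mG$ is recoverable for every $(\mB,\mGam,\mPhi)$.
\item[(b)] If $m\le N/2$, then for generic $\mG^0$ and all sufficiently small $\theta>0$, there are step sizes in $(0,1)$ for which gradient play with $\mG=\theta\mG^0$ is stable and $\mG$ is not recoverable.
\end{enumerate}
\end{theorem}

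Both theorems are proved in Appendix~\ref{app:graph}.

\section{Recovery Under Perturbations and Decaying Probing}

We now observe a single trajectory from an arbitrary deterministic initial profile. A payoff shock $\vxi_t$ is added to \eqref{eq:pi}, and the observer records $\tilde\vx_t=\vx_t+\vzeta_t$. The probes are
\[
\vu_t=\sigma_t\vv_t,\qquad\En=\sum_{t=0}^n\sigma_t^2 ,
\]
where the $\vv_t$ are independent and uniform on $\{-1,1\}^m$, and the amplitudes $\sigma_t\in[0,1]$ are deterministic. We call $\En$ the probing energy.

\begin{assumption}\label{ass:stable}
$\mQ(z)^{-1}$ has no pole in $|z|\le1$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The process $(\vxi_t,\vzeta_t)_{t\ge0}$ is independent of the probes, and $\sup_t\mathbb E(\|\vxi_t\|^2+\|\vzeta_t\|^2)<\infty$.
\end{assumption}

For best responders, Assumption~\ref{ass:stable} is $\rho(\mG)<1$. Assumption~\ref{ass:noise} allows shocks that are biased, nonstationary, and correlated across players and time.

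Algorithm~\ref{alg} estimates $\mX$ by the classical correlation method \cite{ljung} and then solves \eqref{eq:row} and \eqref{eq:scale}. In it, $\|\cdot\|_\ell$ is the Euclidean norm of the coefficients of $z^0,\dots,z^{\ell-1}$, and a quotient with zero denominator is read as zero.

\begin{algorithm}
\caption{Recovery Without Knowledge of the Learning Rules}\label{alg}
\begin{algorithmic}[1]
\State Given $n$ with $\En\ge3$, set $\ell=N+\lceil\log\log\En\rceil$ and $L=N+\lceil\log^2\En\rceil$. Observe play up to round $n+L+1$.
\State Form $\hat\mX(z)=\sum_{k=0}^L\hat\mM_kz^k$, where
\[
\hat\mM_k=\En^{-1}\sum_{t=0}^n\tilde\vx_{t+k+1}\vu_t^\top .
\]
\For{$i=1,\dots,N$}
\State For $\vw\in\R^{N-1}$ and a polynomial $a$ with $\deg a<\ell$, let
\[
\hat R(\vw,a)=\frac{\hat X_i-\hat X_i(0)}z-a\hat X_i-\sum_{j\ne i}w_j\hat X_j .
\]
\State Let $(\hat\vw,\hat a)$ minimize
\[
\|\hat R(\vw,a)\|_\ell^2+\En^{-1}\bigl(\|\vw\|^2+\|a\|_\ell^2\bigr).
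\]
\State Compute
\[
\hat\gamma_i=\frac{\bigl\langle\hat X_i(0)+\sum_{j\ne i}\hat w_j\hat X_j(1),\ \hat X_i(1)\bigr\rangle}{\|\hat X_i(1)\|^2}.
\]
\State Set $\hat g_{ij}=\hat w_j/\hat\gamma_i$ if $j\neq i$ and $|\hat w_j|>\En^{-1/4}$, and $\hat g_{ij}=0$ otherwise.
\EndFor
\State \textbf{return} $\hat\mG_n=[\hat g_{ij}]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noise}
Under Assumptions~\ref{ass:resp}--\ref{ass:noise}, let $\mG$ be recoverable and let $\En\to\infty$. There is a constant $K$, depending on the model, such that almost surely
\[
\|\hat\mG_n-\mG\|=O\bigl(\En^{-1/2}\log^K\En\bigr),
\]
and $\hat\mG_n$ has the support and signs of $\mG$ for all large $n$. If also $\sigma_t\to0$, the difference between probed and unprobed play tends to zero, and $\vx_t\to\vx^*$ in the absence of payoff shocks.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. For $\sigma_t=(t+1)^{-\epsilon/2}$ the theorem covers every $\epsilon\in(0,1]$, whatever $N$ is. For comparison, the perturbed-play guarantee of \cite{xin}, with known best responses, is stated for $\epsilon<1/(3(N+2))$. The next theorem shows that our range cannot be enlarged.

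\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:stable} hold, let play start at $\vx^*$ with $\vxi_t=0$, and let the $\vzeta_t$ be independent $\mathcal N(0,\mI)$ vectors, independent of the probes. Fix $i\ne j$. There is $c>0$ with the following property for every $n$. Put $\varepsilon=c(1+\En)^{-1/2}$, and form a second model by adding $\varepsilon$ to $g_{ij}$ and adjusting $\valpha$ to keep $\vx^*$. Then every estimator of $g_{ij}$ based on the probes and on $\tilde\vx_0,\dots,\tilde\vx_{n+1}$ errs by at least $\varepsilon/2$ with probability at least $1/4$ in one of the two models.

If $\sup_n\En<\infty$, there is a fixed such pair of models for which no estimator is consistent in both.
\end{theorem}

\begin{proof}
The second model has $\mQ'=\mQ-\varepsilon z\gamma_i\ve_i\ve_j^\top$. For small $\varepsilon$ it satisfies Assumption~\ref{ass:stable}, and $\mX'-\mX=O(\varepsilon)$ uniformly on the unit circle. By Parseval's identity, $\sum_k\|\mM'_k-\mM_k\|_F^2\le C\varepsilon^2$. Given the probes, the observations in both models are Gaussian with identity covariance. The Kullback--Leibler divergence between the two laws of the data is therefore
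\[
\frac12\sum_{t=0}^n\mathbb E\Bigl\|\sum_{s\le t}(\mM'_{t-s}-\mM_{t-s})\vu_s\Bigr\|^2\le\frac C2\varepsilon^2\En .
\]
For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The two events on which the estimate is within less than $\varepsilon/2$ of the respective true values are disjoint. So their probabilities in the respective models sum to at most $3/2$, which proves the first claim. For the second, use $\varepsilon=c(1+\sup_n\En)^{-1/2}$ for all $n$.
\end{proof}

Decay has a further benefit: it makes linearization asymptotically exact. Consider $C^3$ payoffs $J_i$ with a Nash equilibrium $\vx^*$, scaled so that $\partial_i^2J_i(\vx^*)=-1$. For $j\ne i$, let $g_{ij}=\partial_j\partial_iJ_i(\vx^*)$, so that $\mG$ is the Jacobian of the local best-response map. Let player $i$ have a finite-dimensional state with
\[
\vs_i(t+1)=f_i\bigl(\vs_i(t),\pi_i(t)\bigr),\qquad x_i(t)=h_i(\vs_i(t)),
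\]
where $f_i$ and $h_i$ are $C^2$, and $\pi_i(t)=\partial_iJ_i(\vx_t)+(\mB\vu_t)_i$.

\begin{corollary}\label{cor:nonlinear}
Suppose that unprobed play has a rest point with action profile $\vx^*$ at which its Jacobian has spectral radius below one. Suppose that the linearized rules have transfer functions $\gamma_iz/\varphi_i(z)$ as in Section~II, that the resulting model satisfies Assumption~\ref{ass:resp}, and that $\mG$ is recoverable in it. Let there be no payoff shocks, and let the measurement errors satisfy Assumption~\ref{ass:noise}. Take $\sigma_t=\sigma_0(t+1)^{-\epsilon/2}$ with $\epsilon\in(\frac12,1]$. If $\sigma_0>0$ and the initial distance to the rest point are small enough, the conclusions of Theorem~\ref{thm:noise} hold.
\end{corollary}

This is also proved in Appendix~\ref{app:noise}.

\section{Examples}

\begin{example}[One probed player]
Let $N=3$, $P=\{1\}$, $b_1=1$ and $g_{21}=g_{32}=\frac12$, with no other edges. If everyone best responds, then $y_1(t+1)=u(t)$ and $y_2(t)=\frac12y_1(t-1)$. Now add the edge $g_{12}=-2$, set $b_1=2$, and let player 1 average her best response with her action one round earlier. Then
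\[
y_1(t+1)=\tfrac12y_1(t-1)+\tfrac12\bigl(-2y_2(t)+2u(t)\bigr)=u(t).
\]
Both models are stable and have the same response. The strongest edge of the second network is absent from the first.
\end{example}

\begin{example}[Rings and aggregative games]
Take a ring of $N\ge5$ players with arbitrary nonzero weights in both directions. The support of a rank-one block is a complete bipartite graph, and no cut of the ring with at least two players on each side has that form. So \eqref{eq:cut} holds. Under Assumption~\ref{ass:resp} and for generic step sizes, any two players reveal the ring.

In contrast, let $g_{ij}=\mu_i\beta_j$ for $i\ne j$, as in linear Cournot competition with one good. Any two unprobed players form a bottleneck. Under Assumption~\ref{ass:resp}, at least $N-1$ players must then be probed, even when the graph is complete.
\end{example}

\begin{example}[The six-player network of \cite{xin}]
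The simulations in \cite{xin} probe all six players. Take instead $P=\{1,2\}$, and list the players in the order $2,3,4,5,6,1$. The in-neighbors of each unprobed player are exactly her two neighbors in this list.

Let $\vp\ne0$ be supported on $U$, and look at the two positions just before and just after its support. There, $\vp^\top(\mI-\mG)$ is nonzero. So no row of $(\mI-\mG)^{-1}$ is supported on $U$, and Assumption~\ref{ass:resp} holds. Likewise, if $\vp(z)$ is a nonzero vector of power series supported on $U$, the entries of $\vp^\top\mQ$ at these two positions are nonzero and divisible by $z$. This is incompatible with \eqref{eq:dual}, where only one entry can be nonconstant. By Lemma~\ref{lem:echo}, this network is recoverable from two players for all rules and all step sizes.
\end{example}

\section{Conclusion}

For linear learning rules with integral action and a one-round reaction time, a network game can be separated from the way its players learn. When every equilibrium action responds to the probes and the step sizes are generic, bottlenecks are the only obstruction, and two probed players can reveal a network of any size. For stable play, decaying probes of divergent energy achieve this from one perturbed trajectory.

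The implied constants in Theorem~\ref{thm:noise} depend on the model, and we claim no sample bound polynomial in $N$. With few excited coordinates, identification can take exponentially many samples even for first-order dynamics \cite{tsiamis}. Such bounds for sparse networks remain open, as do unknown reaction delays and unobserved players.

\appendices

\section{}\label{app:graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\textit{(a)} Assume (C1). If there is a path from $p$ to $i$, then entry $(i,p)$ of $(\mI-\mG)^{-1}$ is a nonzero rational function of the weights, as one sees by keeping only the edges of that path. So Assumption~\ref{ass:resp} holds generically.

Every unprobed player has at least two in-neighbors. Let $S\subseteq U$ with $|S|\ge2$. If two vertex-disjoint edges enter $S$, then a $2\times2$ minor of $\mG_{S,V\setminus S}$ is a nonzero polynomial in the weights. If not, K\"onig's theorem gives a vertex $v$ that meets every edge entering $S$. Then every path from $P$ to a player in $S\setminus\{v\}$ contains $v$, contrary to (C1). So generic weights have no bottleneck.

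If (C1) fails at $j\in U$, Menger's theorem gives a vertex $v\ne j$ that lies on every path from $P$ to $j$. Let $S$ consist of the players other than $v$ that cannot be reached from $P\setminus\{v\}$ without passing through $v$. Then $j\in S\subseteq U$, and only $v$ can influence $S$ from outside. So $S$ is a bottleneck for all weights.

\textit{(b)} Fix $i$, and define $r$ and $\mathcal L$ from the given graph as in the proof of Theorem~\ref{thm:finite}. The entries of $\mathcal L$ are polynomials in the weights. It suffices to find one choice of weights for which $\mathcal L$ is onto.

By (C2) and Hall's theorem, the unprobed players can be matched to distinct in-neighbors other than $i$. Together with (a), this gives weights $\mG^1$, nonzero on every edge, that have no bottleneck and for which $\mG^1_{U,-i}$ has full row rank. Apply Lemma~\ref{lem:generic} with $\mF=\mG^1$. For generic $\mGam^1$, the matrix $\mA=\mGam^1\mG^1$ satisfies \eqref{eq:rank}, and row $i$ of $\mA^r\mGam\mB$ is nonzero by the shortest-path argument. As in Step 2 of that proof, $\mathcal L$ is onto for $\vy_{t+1}=\mA\vy_t+\mGam\mB\vu_t$.

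Now take $\mG=\theta\mGam^{-1}\mA$, which has the given graph. Put $\vy_t=\theta^t\bar\vy_t$ and $\vu_t=\theta^{t+1}\bar\vu_t$ in \eqref{eq:y}. This gives
\[
\bar\vy_{t+1}=\sum_{s=0}^t\theta^{s-t}\mD_{t-s}\bigl[(\mA-\theta^{-1}\mGam)\bar\vy_s+\mGam\mB\bar\vu_s\bigr].
\]
As $\theta\to\infty$ it tends to the memoryless system above, so $\mathcal L$ is onto for large $\theta$. Recoverability follows as in the proof of Theorem~\ref{thm:main}(b).

\textit{(c)} Let a nonempty $S\subseteq U$ have at most $|S|$ in-neighbors. Choose $i$ among them, or arbitrarily if there are none. Then $\mG_{S,-i}$ has fewer than $|S|$ nonzero columns. For best responders, the matrix $\mA$ of Proposition~\ref{prop:grad} is $\mG$, so \eqref{eq:rank} fails at $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
\textit{(a)} For every $i$ we have $|P\setminus\{i\}|\ge m-1\ge|U|$. So for generic $\mG$, all the blocks $\mG_{U,P\setminus\{i\}}$ have full row rank and Assumption~\ref{ass:resp} holds. Neither property depends on the sensitivities, step sizes or rules.

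Suppose that \eqref{eq:echo} holds. For $l\in P\setminus\{i\}$, column $l$ of \eqref{eq:dual} reads $c_l=-z(\vp^\top\mGam\mG)_l$. Setting $z=0$ gives $c_l=0$, and hence $(\vp^\top\mGam\mG)_l=0$. By full row rank, $\vp=0$, and so $\vc=0$. Lemma~\ref{lem:echo} applies.

\textit{(b)} Fix $i\in P$. The block $\mG^0_{U,P\setminus\{i\}}$ has $m-1$ columns and at least $m$ rows. Generically, any $m-1$ of its rows are independent, so each row is a combination of the others. Its left kernel thus lies in no coordinate hyperplane and contains a real vector with no zero entry. Extend this vector by zeros to $\vp\in\R^N$. With $\mG=\theta\mG^0$, set
\[
\gamma_j=\frac{p_j}{2\,(\vp^\top(\mI-\mG))_j}\ \ (j\in U),\qquad\gamma_j=\frac12\ \ (j\in P).
\]
As $\theta\to0$, all $\gamma_j$ tend to $\frac12$ and $\mA=\mI+\mGam(\mG-\mI)$ tends to $\frac12\mI$. So gradient play is stable for small $\theta$. Assumption~\ref{ass:resp} holds because $(\mI-\mG)^{-1}\mB=\mB+\theta\mG^0\mB+O(\theta^2)$. Finally,
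\[
\vp^\top\mGam^{-1}\bigl(\tfrac12\mI-\mA\bigr)=\vp^\top(\mI-\mG)-\tfrac12\vp^\top\mGam^{-1}.
\]
This vanishes on $U$ by the choice of step sizes, and on $P\setminus\{i\}$ by the choice of $\vp$. So \eqref{eq:rank} fails at $\lambda=\frac12$, and Proposition~\ref{prop:grad} applies.
\end{proof}

\section{}\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Write $\tO$ for an almost sure bound up to a fixed power of $\log\En$. By Assumption~\ref{ass:stable}, the coefficients of $\mQ^{-1}$ and of $\mX$ decay geometrically.

In unprobed play, $\vx_t-\vx_0$ is the output of the filter $z\mQ^{-1}\mGam$ driven by $\valpha+(\mG-\mI)\vx_0+\vxi_t$. So it has bounded second moments. The filter equals $(\mI-\mG)^{-1}$ at $z=1$, so unprobed play converges to $\vx^*$ when $\vxi_t=0$. By linearity,
\begin{equation}\label{eq:obs}
\tilde\vx_{t+1}=\vx^0_{t+1}+\sum_{l\ge0}\mM_l\vu_{t-l},
\end{equation}
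where $\vu_s=0$ for $s<0$, and $\vx^0$ is unprobed play plus measurement error. The process $\vx^0$ is independent of the probes and has bounded second moments. If $\sigma_t\to0$, the sum in \eqref{eq:obs} tends to zero. This proves the last assertion of the theorem. The others take three steps.

\textit{Step 1: estimate the response.} Let $\mZ_k(n)=\En(\hat\mM_k-\mM_k)$, with $\hat\mM_k$ defined by the same formula for all $k\ge0$. By \eqref{eq:obs},
\[
\begin{aligned}
\mZ_k(n)={}&\sum_{t=0}^n\vx^0_{t+k+1}\vu_t^\top\\
&+\sum_{l\ge0}\mM_l\sum_{t=0}^n\bigl(\vu_{t+k-l}\vu_t^\top-\mathbf 1_{\{l=k\}}\sigma_t^2\mI\bigr).
\end{aligned}
\]
Each sum over $t$ is a martingale in $n$. For the first, the filtration is generated by the whole process $\vx^0$ and by $\vv_0,\dots,\vv_n$. For the $l$th inner sum, it is generated by the $\vv_s$ with $s\le n+\max(k-l,0)$. The increments have second moments at most $C\sigma_t^2$, uniformly in $k$ and $l$. Doob's inequality, Minkowski's inequality and $\sum_l\|\mM_l\|<\infty$ give
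\[
\mathbb E\max_{n'\le n}\|\mZ_k(n')\|^2\le C'\En\quad\text{for all }k,n .
\]
For an integer $q\ge1$, let $n_q$ be the last $n$ with $\En\le e^q$. Then
\[
\mathbb P\Bigl(\max_{k\le N+q^2}\ \max_{n\le n_q}\|\mZ_k(n)\|>q^2e^{q/2}\Bigr)\le\frac{C'(N+q^2+1)}{q^4},
\]
which is summable in $q$. Apply the Borel--Cantelli lemma and take $q=\lceil\log\En\rceil$ to obtain
\begin{equation}\label{eq:Mhat}
\max_{k\le L}\|\hat\mM_k-\mM_k\|=\tO(\En^{-1/2}).
\end{equation}
Also $\sum_{k>L}\|\mM_k\|=o(\En^{-1/2})$. Hence $\hat\mX(1)-\mX(1)=\tO(\En^{-1/2})$.

\textit{Step 2: make recoverability quantitative.} Fix $i$. Let $\mathcal C_l$ be the space of $\vc\in\R^{N-1}$ for which \eqref{eq:echo} holds modulo $z^l$ with some power series $\delta^{(l)}$. These spaces decrease with $l$.

Suppose that $\vc$ lies in all of them, and let $d$ be the order of vanishing of $X_i$ at $0$. For $l'\ge l>d$ we have $(\delta^{(l')}-\delta^{(l)})X_i\equiv0$ modulo $z^l$, so $\delta^{(l')}\equiv\delta^{(l)}$ modulo $z^{l-d}$. The coefficients of $\delta^{(l)}$ therefore stabilize and define an exact solution of \eqref{eq:echo}. By Lemma~\ref{lem:echo}, $\vc=0$.

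Thus $\mathcal C_{l_0}=\{0\}$ for some $l_0$. The minimum over $\delta$ of $\|\sum_jc_jX_j+\delta X_i\|_{l_0}$ is then a norm in $\vc$. So there is a constant $C_0$ such that, for all $\vc$, all $\delta$ and all $l\ge l_0$,
\begin{equation}\label{eq:coercive}
\|\vc\|\le C_0\Bigl\|\sum_{j\ne i}c_jX_j+\delta X_i\Bigr\|_l .
\end{equation}

\textit{Step 3: estimate the row.} Define $R(\vw,a)$ like $\hat R(\vw,a)$, with $\mX$ in place of $\hat\mX$. By \eqref{eq:row},
\begin{equation}\label{eq:R}
R(\vw,a)=\sum_{j\ne i}(w_{ij}-w_j)X_j+(a_i-a)X_i .
\end{equation}
Since $\ell\le L$ and $\ell=\tO(1)$, the bound \eqref{eq:Mhat} gives, uniformly in $(\vw,a)$,
\begin{equation}\label{eq:RR}
\|\hat R(\vw,a)-R(\vw,a)\|_\ell\le\tO(\En^{-1/2})\bigl(1+\|\vw\|+\|a\|_\ell\bigr).
\end{equation}
The function $a_i$ is regular at $0$, so its coefficients grow at most geometrically. By the choice of $\ell$, it follows that $\|a_i\|_\ell=\tO(1)$.

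Evaluate the objective of Algorithm~\ref{alg} at the true weights $w_{ij}$ and the truncation of $a_i$. There $\|R\|_\ell=0$, so the value is $\tO(\En^{-1})$ by \eqref{eq:RR}. The minimizer therefore satisfies
\[
\|\hat\vw\|+\|\hat a\|_\ell=\tO(1),\qquad\|\hat R(\hat\vw,\hat a)\|_\ell=\tO(\En^{-1/2}).
\]
Using \eqref{eq:RR} again gives $\|R(\hat\vw,\hat a)\|_\ell=\tO(\En^{-1/2})$. Eventually $\ell\ge l_0$, so \eqref{eq:coercive} and \eqref{eq:R} yield
\[
\hat w_j-w_{ij}=\tO(\En^{-1/2})\qquad(j\ne i).
\]
By \eqref{eq:scale}, Step 1 and $X_i(1)\ne0$, we also have $\hat\gamma_i-\gamma_i=\tO(\En^{-1/2})$. The threshold $\En^{-1/4}$ eventually exceeds these errors and is less than half of every nonzero $|w_{ij}|$. It then removes exactly the zero entries. Since $\gamma_i>0$, the rate and the signs follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
Let $\vs_t$ be the joint state, measured from the rest point. Near that point,
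\[
\vs_{t+1}=\mA\vs_t+\mC\vu_t+O(\|\vs_t\|^2+\|\vu_t\|^2),
\]
with $\rho(\mA)<1$. Choose a norm in which $\|\mA\|<1$. In a small ball we then have $\|\vs_{t+1}\|\le\beta\|\vs_t\|+C\sigma_t$ for some $\beta<1$. If $\sigma_0$ and $\|\vs_0\|$ are small, the state stays in this ball. Since $\sigma_t$ decays polynomially, $\|\vs_t\|=O(\sigma_t)$ with a deterministic constant. In particular, $\vx_t\to\vx^*$.

The quadratic terms, passed through the stable linear recursion, contribute $O(\sigma_t^2)$. So do the initial state and the curvature of the $h_i$. Hence \eqref{eq:obs} holds with $\vx^0_t=\vx^*+\vzeta_t$, with the geometrically decaying $\mM_l$ of the linearized model, and with an added remainder $O(\sigma_t^2)$. Uniformly in $k$, this remainder changes $\mZ_k(n)$ by at most
\[
C\sum_{t\le n}\sigma_t^3\le C\,\En^{1/2}\Bigl(\sum_{t\ge0}\sigma_t^4\Bigr)^{1/2}=O(\En^{1/2}),
\]
because $\epsilon>\frac12$. Also $\En\to\infty$ because $\epsilon\le1$. So \eqref{eq:Mhat} still holds, and Steps 2 and 3 apply unchanged.
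\end{proof}

\end{document}
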